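# The Price of Pooling in Occupation Measure Heuristic Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The i²-dual algorithm for constrained stochastic shortest path problems evaluates all fringe states with one shared copy of an occupation measure heuristic. We show that this pooling can remove almost the entire benefit of heuristic search. We construct tasks with $N$ variables on which i-dual, evaluating the same heuristic state by state, proves optimality after one expansion. On these tasks i²-dual expands more than a sixth of the reachable states, even when given every projection onto $N-3$ variables. Cartesian abstractions need $2^{\Omega(N)}$ abstract states to avoid this. On a second family, with exponentially large action costs, merge-and-shrink abstractions leave the search exponential unless their number or width is $2^{\Omega(N^{1/3})}$. On $m$-fold versions of both families, exponential lower bounds persist with $2^m-1$ pools, although $2^m$ pools with single-variable projections suffice. Finally, we show that i-dual and i²-dual are exponentially incomparable, and that one heuristic copy per fringe state combines their strengths in a linear program.

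## Introduction

Trevizan, Thiébaux, and Haslum (2017) introduced the heuristics $h^{\text{pom}}$ and $h^{\text{roc}}$ for stochastic shortest path problems (SSPs) and constrained SSPs (C-SSPs). Both are linear programs (LPs) over expected action counts. They also proposed a new way to use a heuristic. The i-dual algorithm (Trevizan et al. 2016) evaluates each fringe state separately. Its successor, i²-dual, sends the probability mass of the whole fringe into a single copy of the $h^{\text{pom}}$ constraints, inside the LP that updates the policy. We call this *pooling*.

The authors describe the pooled term as equivalent to the probability-weighted sum of per-state estimates with tightened cost bounds. This equivalence can fail. Take two bits, where setting either costs 1, clearing both when both are set costs 1, and the goal is $(0,0)$. The states $(1,0)$ and $(0,1)$ both have $h^{\text{pom}}=2$. Their even mixture has the same marginals as the even mixture of $(1,1)$ and $(0,0)$, and its pooled estimate is $1/2$. The inequality is Jensen's, familiar from scenario aggregation in stochastic programming (Birge and Louveaux 2011).

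One might expect such errors to be cheap to repair. The search could expand a few more states, or divide the fringe into several pools. It could also merge variables, an improvement that the authors suggest for their heuristics. We prove that in the worst case these repairs fail, separately and together.

The closest earlier work concerns cost partitioning and potential heuristics. Pommerening et al. (2015) and Pommerening, Helmert, and Bonet (2017) related flow heuristics to potential functions by duality. Klößner et al. (2022) placed occupation measure heuristics in the cost partitioning framework. Seipp, Pommerening, and Helmert (2015) found that small sets of potential functions work well in practice, and Corrêa and Pommerening (2019) measured how complex a perfect potential function must be. Schmalz and Trevizan (2025) outperform i-dual and i²-dual experimentally, using per-state heuristics for scalarised costs. We know of no earlier lower bound on the search effort caused by pooling.

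Our contributions are: (1) a separation of one expansion from a constant fraction of the state space, which survives projections onto all but three variables; (2) exponential lower bounds for Cartesian and merge-and-shrink abstractions of bounded size, even when tailored to the task; (3) the exact number of pools at which these bounds disappear; and (4) an analysis of an integrated LP that avoids pooling. All our lower bounds concern the expansions needed to prove optimality.

## Background: SSPs

**Tasks.** A probabilistic SAS⁺ task has finite-domain variables, an initial state $s_0$, a goal $s_\star$, and actions with positive costs $C(a)$. Each action has a precondition and a distribution over effects, which define the transition probabilities $P(s'|s,a)$. We write $\mathsf S$ for the states reachable from $s_0$, and $V^*(s)$ for the least expected cost of reaching the goal from $s$. Our tasks have no dead ends in $\mathsf S$. They are also *normal*: $s_\star$ is a complete state, and every action has a precondition on each variable it changes.

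**Potentials.** A function $\varphi:\mathsf S\to\mathbb R$ is *consistent* if $\varphi(s_\star)\le0$ and $\varphi(s)\le C(a)+\sum_{s'}P(s'|s,a)\varphi(s')$ whenever $a$ is applicable in $s\ne s_\star$. Following an optimal policy shows that its *deficit* $D=V^*-\varphi$ is nonnegative. If $a$ is optimal in $s$, the Bellman equation gives

$$D(s)\ \ge\ \sum_{s'}P(s'|s,a)\,D(s').\tag{1}$$

An *atomic potential* has the form $\psi(s)=\sum_v\psi_v(s[v])$. In a normal task, the expected decrease of $\psi$ under an action does not depend on the state. We call it the action's *drop*. The potential is *feasible* if $\psi(s_\star)=0$ and no action's drop exceeds its cost.

**Heuristics.** The value $h^{\text{pom}}(s)$ is the least cost of routing one unit of flow from $s$ to the goal in every single-variable projection. *Tying constraints* make all projections use each action equally often, and its cost is counted once.

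The value $h^{\text{roc}}(s)$ minimises $\sum_aY_aC(a)$ over counts $Y_a\ge0$, where effect $e$ of $a$ occurs $\Pr_a(e)Y_a$ times. In a normal task, its constraints say that the net production of each atom equals the atom's truth value in $s_\star$ minus its truth value in $s$. Weighting these equations by a feasible atomic potential gives $\psi(s)=\sum_aY_a\,\mathrm{drop}(a)$. Hence

$$\psi(s)\le h^{\text{roc}}(s)\le h^{\text{pom}}(s)\le V^*(s),\tag{2}$$

where the last two inequalities are Theorems 2 and 1 of Trevizan, Thiébaux, and Haslum (2017).

**Search.** Let $\mathsf E\ni s_0$ be the set of expanded states. The *fringe* $\mathsf F$ consists of their non-goal successors outside $\mathsf E$. A *flow* is a vector $x_{s,a}\ge0$, for $s\in\mathsf E$, that satisfies flow conservation on $\mathsf E$ with one unit injected at $s_0$. Every policy that leaves $\mathsf E$ in finite expected time induces a flow, by counting its actions until it first leaves. Let $C(x)$ be the cost of a flow and $\mu_x(f)$ the mass it sends into $f\in\mathsf F$.

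With heuristic $h$, i-dual minimises $C(x)+\sum_f\mu_x(f)h(f)$. It expands all $f$ with $\mu_x(f)>0$ and repeats, stopping when there are none.

**Abstractions.** An abstraction is a map $\alpha$ on states. Its abstract SSP contains the image of every probabilistic transition, and lets flow end at $\alpha(s_\star)$. A *projection* keeps a subset of the variables. In a *Cartesian* abstraction, each abstract state is a product of sets of values (Seipp and Helmert 2018).

A *merge-and-shrink* abstraction (Helmert, Haslum, and Hoffmann 2007; Klößner et al. 2024) is computed by a binary tree whose leaves are distinct variables. A leaf's value is a function of its variable, an inner node's value is a function of its children's values, and $\alpha$ is the value of the root. The *width* is the largest number of values taken by a node.

## Pooled Heuristics and Potential Functions

Let $\mathcal A$ be a nonempty finite collection of abstractions and $\mu$ a nonnegative measure on $\mathsf S$. Define $h^{\mathcal A}(\mu)$ as the least cost of routing the image of $\mu$ to the goal in every abstraction, subject to tying constraints.

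**Definition 1 (Pooled search).** *An $r$-pooled search expands states in any order. It may stop only if, for some partition of $\mathsf F$ into at most $r$ pools $\mathsf F_j$ and some collections $\mathcal A_j$, the program*

$$\min_x\ C(x)+\sum_j h^{\mathcal A_j}\big(\mu_x|_{\mathsf F_j}\big)\tag{LP 1}$$

*has an optimal solution with $\mu_x=0$.*

On SSPs, i²-dual is the case $r=1$ with the single-variable projections. The definition also allows pools and abstractions to be chosen afresh at each iteration, with unlimited computation. A flow with $\mu_x=0$ carries all its mass to the goal, so the search can stop only when (LP 1) has value at least $V^*(s_0)$.

Let $\Phi(\mathcal A)$ be the space of functions $\sum_{\alpha\in\mathcal A}\varphi_\alpha\circ\alpha$, with arbitrary real-valued $\varphi_\alpha$. The next lemma is an instance of the duality cited in the introduction. It says that a pool does no better than a single potential function.

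**Lemma 1 (One potential per pool).** *For every $\mu$ there is a consistent $\varphi\in\Phi(\mathcal A)$ with $h^{\mathcal A}(\mu)\le\sum_s\mu(s)\varphi(s)$.*

*Proof.* Maximise $\sum_s\mu(s)\varphi(s)$ over consistent $\varphi\in\Phi(\mathcal A)$. This LP is feasible, since $0$ is consistent, and bounded, since $\varphi\le V^*$. By duality there are $y_{s,a}\ge0$ and $\gamma\ge0$ such that $\sum y_{s,a}C(a)$ equals the maximum and

$$\sum_s\varphi(s)\big(\mu(s)+\mathit{in}_y(s)-\mathit{out}_y(s)\big)=\gamma\,\varphi(s_\star)\quad\text{for all }\varphi\in\Phi(\mathcal A).$$

Here $\mathit{out}_y(s)=\sum_ay_{s,a}$ and $\mathit{in}_y(s)=\sum_{s',a}y_{s',a}P(s|s',a)$. Taking $\varphi$ to be the indicator of an abstract state shows that the image of $y$ conserves flow in each abstraction. Every image uses action $a$ exactly $\sum_sy_{s,a}$ times, so the tying constraints hold. □

## Lower Bounds for Pooled Search

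We start from deterministic tasks in which two atomic potentials are exact in different regions. We then force one pool to cover both regions.

**Definition 2 (Fork).** *A fork $K$ is a deterministic normal task whose goal $g$ can be reached from every state, together with states $s^+,s^-$ and feasible atomic potentials $\psi^+,\psi^-$ such that $\psi^\pm(s^\pm)=V_K(s^\pm)$. Here $V_K$ is the optimal cost in $K$. Let $R^\pm$ be the set of states on optimal plans from $s^\pm$, and let $\lambda=\min(|R^+|,|R^-|)$.*

**Definition 3 (Amplified task).** *For $m\ge1$ and $0<\delta<1$, the task $\mathbb T(K,m,\delta)$ has a stage variable $c\in\{0,\dots,m\}$ and $m$ copies of the variables of $K$. Copy $i$ also has a marker $\rho_i\in\{+,-,0\}$, and we write its state as $(z_i,\rho_i)$. In both $s_0$ and $s_\star$ all copies are at $(g,0)$, with $c=0$ and $c=m$ respectively. The actions are:*

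- *$\mathit{toss}_i$, of cost 1. It requires $c=i-1$ and copy $i$ at $(g,0)$. It sets $c=i$ and moves the copy to $(s^+,+)$ or $(s^-,-)$, each with probability $1/2$.*
- *The actions of $K$ on each copy, with the extra precondition $c=m$.*
- *$\mathit{restart}^\pm_i$, of cost 1. It requires $c=m$ and moves copy $i$ from $(g,\pm)$ to $(s^\pm,0)$.*
- *A shortcut from $s_0$ to $s_\star$, of cost $Q-\delta$, where $Q=m\,(2+V_K(s^+)+V_K(s^-))$.*

After the tosses, each copy must be solved twice. The copies are independent, so for $c=m$,

$$V^*=\sum_iV_K(z_i)+\sum_{i:\rho_i\ne0}\big(1+V_K(s^{\rho_i})\big).$$

Tossing and then acting optimally has expected cost $Q$. Hence $V^*(s_0)=Q-\delta$, and the search must prove that tossing is no better than the shortcut. For $\sigma\in\{+,-\}^m$, let $s_\sigma$ be the state reached by the toss outcomes $\sigma$.

**Lemma 2 (Per-state evaluation).** *In $\mathbb T(K,m,\delta)$, we have $h^{\text{roc}}(s_\sigma)=h^{\text{pom}}(s_\sigma)=V^*(s_\sigma)$ for all $\sigma$. With either heuristic and any tie-breaking, i-dual expands at most $2^m-1$ states.*

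*Proof.* Put $\beta_i(0)=0$ and $\beta_i(\pm)=1+\psi^{\sigma_i}(s^\pm)$. Consider the atomic potential

$$\Psi=\sum_i\big(\psi^{\sigma_i}(z_i)+\beta_i(\rho_i)\big)-\Lambda\,(m-c).$$

It vanishes at the goal. Actions of $K$ have drop at most their cost, and restarts have drop 1. The other actions increase $c$, so their drops are negative for large $\Lambda$. Thus $\Psi$ is feasible. Since $\Psi(s_\sigma)=V^*(s_\sigma)$, the first claim follows from (2).

There are $2^m-1$ reachable states with $c<m$. Apart from the shortcut, each has only a toss available. So each iteration of i-dual either stops or expands the whole next level of the toss tree. Once all these states are expanded, tossing is priced at exactly $Q$, and the shortcut is the unique optimum. □

For pooled search, the first round creates a plateau of equally good states, as in the lower bounds of Helmert and Röger (2008). Unless such a plateau is exhausted, the second round tests one potential on both regions of the fork.

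**Theorem 3 (Amplification).** *Let $r<2^m$, and suppose that an $r$-pooled search stops on $\mathbb T(K,m,\delta)$ with $|\mathsf E|<\lambda^m$. Then there are a pool $j$, a function $\varphi\in\Phi(\mathcal A_j)$ and a copy $i$ such that*

$$0\le V_K(z)-\varphi(\hat z)\le2^m\delta\quad\text{for all }z\in R^+\cup R^-.$$

*Here $\hat z$ is the state with $c=m$, copy $i$ at $(z,0)$, and all other copies at $(g,0)$.*

*Proof.* For each $\sigma$, at least $\lambda^m$ states have $c=m$, markers $\sigma$, and $z_i\in R^{\sigma_i}$ for all $i$. Choose one that is not in $\mathsf E$ and call it $u_\sigma$. Let $e_\sigma$ be the state with $c=m$ and each copy $i$ at $(g,\sigma_i)$.

Consider the policy that tosses the coins and then follows an optimal plan from $s_\sigma$ through $u_\sigma$ and $e_\sigma$. All its actions except the first are optimal. It first leaves $\mathsf E$ at a random fringe state $f$, no later than $u_\sigma$. Its flow $x$ satisfies $C(x)+\mathbb E[V^*(f)]=Q$.

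Apply Lemma 1 to each $\mu_x|_{\mathsf F_j}$, obtaining potentials $\varphi_j$ with deficits $D_j$. Let $J$ be the pool containing $f$. The value of (LP 1) is at most $Q-\mathbb E[D_J(f)]$. Because the search stops, it is at least $Q-\delta$. Applying (1) along the rest of the run gives

$$\mathbb E[D_J(e_\sigma)]\le\mathbb E[D_J(f)]\le\delta.$$

The run, and hence $J$, is determined by $\sigma$. Each $\sigma$ has probability $2^{-m}$ and deficits are nonnegative, so $D_{J(\sigma)}(e_\sigma)\le2^m\delta$ for every $\sigma$.

Since $r<2^m$, two distinct outcomes $\sigma,\sigma'$ have the same pool $j$. After possibly exchanging them, some copy $i$ has $\sigma_i=+$ and $\sigma'_i=-$. For $z\in R^+$, the state $\hat z$ lies on an optimal plan from $e_\sigma$: finish the other copies, restart copy $i$, and solve it through $z$. By (1), $D_j(\hat z)\le2^m\delta$. The same holds for $z\in R^-$, using $e_{\sigma'}$. Finally, $V^*(\hat z)=V_K(z)$. □

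It remains to find forks whose optimal cost is hard to approximate with abstractions. The first extends the example in the introduction.

**Definition 4 (Pairing fork).** *The task $K_n$ has $n$ red bits and $n$ blue bits, all clear in the goal. An action either sets one clear bit, or clears one set red bit and one set blue bit together. All costs are 1. In $s^+$ exactly the red bits are set, and in $s^-$ exactly the blue bits.*

**Theorem 4 (Projections and Cartesian abstractions).** *Let $n,m\ge1$, $r<2^m$ and $\delta=2^{-m}/(2n)$. Then $K_n$ is a fork. On $\mathbb T(K_n,m,\delta)$, an $r$-pooled search expands more than*

$$\max\big(2^{(2n-1)m},\ |\mathsf S|/6^m\big)$$

*states, provided that each of its collections consists of either*

1. *any number of projections onto at most $2n-1$ variables each; or*
2. *Cartesian abstractions with fewer than $(9/4)^n/(36n)$ abstract states in total.*

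The proof is in the appendix. It finds a face of the Boolean cube on which $V_K$ has a large alternating sum, while every function in $\Phi(\mathcal A)$ has alternating sum zero.

The task has $N=m(2n+1)+1$ variables and $O(mn^2)$ actions, all of unit cost except the shortcut. For $m=1$, i-dual expands one state, while i²-dual expands more than $|\mathsf S|/6$ even with all projections onto $N-3$ variables. There is little room to strengthen this, because the projection onto all $N$ variables is exact.

The threshold on pools is exact for every $m$. With $2^m$ pools, each fringe state of the toss tree can have its own pool. Single-variable projections then reproduce i-dual, and $2^m-1$ expansions suffice.

A small merge-and-shrink abstraction can count red and blue bits, so this class needs a different fork.

**Theorem 5 (Merge-and-shrink abstractions).** *For every sufficiently large $n$ there is a fork $W_n$ of size polynomial in $n$, with $3n+2$ variables and integer costs of $O(n)$ bits, that has the following property. Let $m\ge1$, $r<2^m$ and $k=\lfloor(n/2^{20})^{1/3}\rfloor$. Suppose each collection of an $r$-pooled search consists of at most $2^k$ merge-and-shrink abstractions of width at most $2^k$. Then the search expands at least $(2^n/(12n))^m$ states on $\mathbb T(W_n,m,2^{-m-n})$.*

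The abstractions may all use different trees. The proof, also in the appendix, realises the absolute value of a random linear form as an optimal cost. It then compares matrix ranks under a random partition of the variables. This method is due to Raz (2009), and Ramya and Rao (2018) applied it to sums of read-once branching programs.

## More Background: C-SSPs

A C-SSP has a primary cost $C_0$ and secondary costs $C_j$, all positive. It asks for a policy of least expected primary cost whose expected secondary costs are at most given bounds $u_j$. I-dual uses one heuristic $H_j$ per cost function and imposes $C_j(x)+\sum_f\mu_x(f)H_j(f)\le u_j$. In i²-dual, the pooled heuristic flow is charged in the objective and in every constraint. The heuristics $h^{\text{c-pom}}$ and $h^{\text{c-roc}}$ add the bounds $u_j$ to the LPs of $h^{\text{pom}}$ and $h^{\text{roc}}$.

The separations above carry over to C-SSPs. Add a secondary cost equal to the primary cost, with a bound exceeding $Q$ and all values of $V^*$. This changes none of the optimal LP solutions or heuristic values involved.

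## Integration Without Pooling

Integration is useful because the heuristic must commit to one way of reaching the goal, which is then charged under all cost functions. This benefit does not require pooling.

**Definition 5 (Split LP).** *The split LP has a flow $x$ and, for each $f\in\mathsf F$, a separate block of variables. The block satisfies the constraints of $h^{\text{pom}}(f)$, or of $h^{\text{roc}}(f)$, with their constant terms multiplied by $\mu_x(f)$. Let $Y^f_a$ be its count for action $a$, and put*

$$\bar C_j=C_j(x)+\sum_{f,a}Y^f_a\,C_j(a).$$

*The LP minimises $\bar C_0$ subject to $\bar C_j\le u_j$ for $j\ge1$.*

Scaling a block by a variable is the standard device of disjunctive programming (Balas 1979). The per-state scalarised heuristics of Schmalz and Trevizan (2025) use the corresponding Lagrangian idea. Trevizan, Thiébaux, and Haslum (2017) argue that integrating $h^{\text{c-roc}}$ requires integer variables. That obstacle does not arise here, because each block belongs to a fixed state.

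**Theorem 6 (Correctness and dominance).** *For a feasible C-SSP, the value of the split LP is at most the optimal primary cost, and an optimal solution with $\mu_x=0$ yields an optimal policy. With $h^{\text{pom}}$ blocks, its value is at least that of i²-dual, and at least that of i-dual with $h^{\text{pom}}$ for every cost function, on the same set $\mathsf E$.*

*Proof.* Take an optimal policy and let $x$ be its flow. For each $f$ with $\mu_x(f)>0$, condition on first leaving $\mathsf E$ at $f$. The expected counts of the remaining run satisfy the heuristic's constraints at $f$. Multiply them by $\mu_x(f)$ to fill block $f$, and set the other blocks to zero. This solution has the policy's expected costs, which proves the bound. If an optimal solution has $\mu_x=0$, its flow alone reaches the goal within the bounds, at a cost no greater than the LP value. It therefore yields an optimal policy.

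Now take any solution with $h^{\text{pom}}$ blocks. Summing the blocks gives a solution for i²-dual with the same costs. If $\mu_x(f)>0$, dividing block $f$ by $\mu_x(f)$ gives a solution of the $h^{\text{pom}}(f)$ constraints. So every block has $C_j$-cost at least $\mu_x(f)H_j(f)$, and $x$ is feasible for i-dual with no greater objective. □

The price is one block per fringe state. Theorem 4 shows that this can be necessary: the expanded toss tree has $2^m$ fringe states, and saving even one pool forces exponential search. Returning to i-dual can be just as costly.

**Theorem 7 (The reverse separation).** *For every $n\ge1$ there is a C-SSP with $n+1$ variables and one secondary cost on which i²-dual and the split LP stop after one expansion. On this task, i-dual expands more than $2^n$ states whenever each $H_j$ is a lower bound on the unconstrained optimal $C_j$-cost. The same holds with $h^{\text{c-pom}}$ or $h^{\text{c-roc}}$.*

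*Proof.* Use a stage $c\in\{0,1,2\}$ and $n$ bits. Initially all variables are 0. The goal has $c=2$ and all bits set. The bound is $u_1=n+8$, and the actions are as follows.

| Action | Transition | $(C_0,C_1)$ |
|---|---|---|
| enter | $c:0\to1$ | $(1,5)$ |
| set $i$ | bit $i:0\to1$, if $c=1$ | $(1,1)$ |
| two exits | $c:1\to2$, if all bits are set | $(1,5)$ and $(5,1)$ |
| direct | $s_0\to s_\star$ | $(n+3,n+8)$ |

Let $\mathsf E=\{s_0\}$, and let $\theta$ be the flow through *enter*. In the heuristic part, the constraints on $c$ give *direct* count 0 and the exits total count $\theta$. The constraints on bit $i$ then give *set* $i$ count $\theta$. The two expected costs therefore sum to at least $2n+11+\theta$. By the bound, the primary cost is at least $n+3+\theta$. So $\theta=0$ is uniquely optimal, and the optimal cost is $n+3$.

At a state with $c=1$ and $k$ clear bits, each heuristic in the statement is at most $k+1$. For the constrained heuristics, this holds because either exit gives a plan with secondary cost at most $k+5\le u_1$. Suppose one of the $2^n$ states with $c=1$ is unexpanded. Sending all flow towards it, up to the first fringe state, gives estimated costs at most $(n+2,n+6)$. This is feasible and below the optimum, so i-dual cannot stop. □

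## Conclusion

Sharing one heuristic copy across the fringe can turn one expansion into a constant fraction of the state space. Projections onto almost all variables do not prevent this, and neither do Cartesian abstractions of subexponential size. Exponential lower bounds also hold for bounded merge-and-shrink abstractions, and persist with one pool fewer than the number that suffices. Together with Theorem 7, these results make i-dual and i²-dual exponentially incomparable.

These are worst-case results, compatible with the good benchmark performance reported for i²-dual. They do not cover extra constraints computed separately for each fringe state, such as its landmarks. The weights in Theorem 5 are obtained non-constructively. It remains open whether explicit weights suffice, and whether the exponent $1/3$ can be raised to 1.

## Appendix: Proofs

### Proof of Theorem 4

**The fork.** Let $\mathit{red}$ and $\mathit{blue}$ count the set bits of each colour. The potentials $\psi^+=2\,\mathit{red}-\mathit{blue}$ and $\psi^-=2\,\mathit{blue}-\mathit{red}$ are feasible. If $\mathit{red}\ge\mathit{blue}$, then setting $\mathit{red}-\mathit{blue}$ blue bits and clearing $\mathit{red}$ pairs reaches the goal at cost $\psi^+$. By symmetry,

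$$V_K=\max(\psi^+,\psi^-)=\tfrac12(\mathit{red}+\mathit{blue})+\tfrac32\,|\mathit{red}-\mathit{blue}|.$$

So $K_n$ is a fork.

Any state with $\mathit{red}\ge\mathit{blue}$ can be reached from $s^+$ as follows. Remove each unwanted red bit by setting a blue bit and clearing the pair, then set the wanted blue bits. Every step lowers $\psi^+$ by 1, and $\psi^+=V_K$ at the state reached, so that state lies in $R^+$. Thus $R^+\cup R^-$ is the whole cube, and $\lambda\ge4^n/2+1$. Moreover,

$$|\mathsf S|\le(3\cdot4^n)^m+2^m-1<(6\lambda)^m.$$

It therefore suffices to show $|\mathsf E|\ge\lambda^m$. Otherwise Theorem 3 gives a function $\varphi$ with $0\le V_K-\varphi\le1/(2n)$ on the cube, where we identify $z$ with $\hat z$.

**Alternating sums.** Use coordinates $b\in\{0,1\}^{2n}$ in which the blue bits are complemented, so that $\mathit{red}-\mathit{blue}=|b|-n$. A *face* fixes each coordinate to 0, fixes it to 1, or leaves it free. Call it *balanced* if it fixes equally many zeros and ones and has $d\ge2$ free coordinates. For a face $\Gamma$, put $\Delta_\Gamma f=\sum_{b\in\Gamma}(-1)^{|b|}f(b)$.

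On a balanced face, the affine part of $V_K$ has alternating sum zero. The remaining part is $\frac32|t-d/2|$, where $t$ counts the free ones. For any function $q$,

$$\sum_t(-1)^t\binom dt q(t)=\sum_t(-1)^t\binom{d-2}t\big(q(t)-2q(t+1)+q(t+2)\big).$$

For $q(t)=|t-d/2|$, the last bracket is 2 at $t=d/2-1$ and zero elsewhere. Hence

$$|\Delta_\Gamma V_K|=3\binom{d-2}{d/2-1}\ge\frac{3\cdot2^{d-2}}{d-1}>\frac{2^{d-1}}{2n}\ge|\Delta_\Gamma(V_K-\varphi)|.$$

So $\Delta_\Gamma\varphi\ne0$ for every balanced face.

**Projections.** In case 1, every summand of $\varphi$ ignores some coordinate. Its alternating sum over the whole cube is zero. The whole cube is a balanced face, so this is a contradiction.

**Cartesian abstractions.** In case 2, the restriction of $\varphi$ to the cube is a linear combination of fewer than $(9/4)^n/(36n)$ indicators of subcubes. Such an indicator has a nonzero alternating sum on $\Gamma$ only if its subcube meets $\Gamma$ in exactly one point.

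This leaves two choices for $\Gamma$ at each coordinate. Where the subcube is fixed, $\Gamma$ must agree with it or be free. Where the subcube is free, $\Gamma$ must be fixed. Each indicator therefore contributes on at most $4^n$ faces, and $\Delta_\Gamma\varphi\ne0$ on fewer than $9^n/(36n)$ faces.

However, the balanced faces whose first two coordinates are free are counted by the middle coefficient of $(1+X+X^2)^{2n-2}$. This is the largest of its $4n-3$ coefficients, so it is at least $9^{n-1}/(4n-3)>9^n/(36n)$. This is again a contradiction. □

### Proof of Theorem 5

**The weights.** Draw $w_1,\dots,w_{2n}$ independently and uniformly from the nonzero integers in $[-2^n,2^n]$. For $U\subseteq\{1,\dots,2n\}$, let $X_U$ be the set of subset sums of the weights in $U$. Let $Y_U$ be the set of negated subset sums of the other weights. Call $U$ *rich* if $|U|=n$ and $|X_U\cap Y_U|\ge2^n/(12n)$.

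Fix $U$ of size $n$. Two distinct subsets have equal sums with probability at most $2^{-n-1}$, so

$$\mathbb E|X_U|\ge2^n-\binom{2^n}2\,2^{-n-1}\ge\tfrac34\,2^n.$$

The sets $X_U$ and $Y_U$ are independent and identically distributed, and lie in a fixed range of at most $3n2^n$ integers. By Cauchy–Schwarz,

$$\mathbb E|X_U\cap Y_U|=\sum_t\Pr[t\in X_U]^2\ge\frac{(\frac34\,2^n)^2}{3n2^n}\ge\frac{2^n}{6n}.$$

Since $|X_U\cap Y_U|\le2^n$, the set $U$ is rich with probability at least $1/(12n)$. At least a fraction $1/(2n+1)$ of all subsets have size $n$. We can therefore fix weights for which a uniformly random subset is rich with probability at least $1/(12n(2n+1))$.

**The fork.** The variables of $W_n$ are:

- *Items* $v_1,\dots,v_{2n}$. The domain of $v_p$ consists of $w_p$ and the integers obtained by successively clearing the lowest nonzero binary digit of its magnitude, down to 0.
- *Registers* $q_0,\dots,q_n$. The domain of $q_j$ consists of the multiples of $2^j$ of magnitude at most $4n2^j$.
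- A *clock* $\tau\in\{0,\dots,9n^2\}$.

Let $\ell$ be the sum of all items and registers. There is an action for each clock value and each way of changing at most two items or registers from given values to given values. It advances the clock by one unless $\tau=9n^2$. It costs 1 plus the absolute change in $\ell$. The goal has $\tau=9n^2$ and all other variables zero.

This task is normal, has polynomial size, and can reach its goal from every state. The potentials $\psi^\pm=9n^2-\tau\pm\ell$ are feasible.

Consider a state with $\tau\le2n$, zero registers, and $v_p\in\{0,w_p\}$ for all $p$. We claim that

$$V_K=9n^2-\tau+|\ell|.\tag{3}$$

The potentials give the lower bound. For the upper bound, assume by symmetry that $\ell\ge0$, and proceed in three steps.

1. Move the signed binary digits of the items into the corresponding registers, one at a time. This preserves $\ell$ and leaves $|q_j|\le2n2^j$.
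2. For $j=0,\dots,n-1$, carry from $q_j$ to $q_{j+1}$, leaving $q_j\in\{0,2^j\}$. By induction each carry has magnitude at most $2n2^{j+1}$, so the domains are respected. Afterwards $q_n$ is a multiple of $2^n$ greater than $\ell-2^n$, and hence nonnegative.
3. Erase the registers one at a time, then wait for the clock.

Before waiting, this takes at most $2n(n+1)+n+(n+1)\le9n^2-2n$ actions. The value of $\ell$ never increases, so the plan has the cost in (3).

Let $s^+$ and $s^-$ have $\tau=0$, zero registers, and $v_p=\max(w_p,0)$ and $v_p=\min(w_p,0)$ respectively. By (3), $W_n$ is a fork.

For $b\in\{0,1\}^{2n}$, let $z(b)$ have $\tau=2n$, zero registers, and $v_p=b_pw_p$. It can be reached from $s^+$ in $2n$ steps that do not increase $\ell$, each of which lowers $\psi^+$ by its cost. By (3), $z(b)\in R^+$ if $w\cdot b\ge0$. Likewise $z(b)\in R^-$ if $w\cdot b\le0$. A rich set supplies at least $2^n/(12n)$ solutions of $w\cdot b=0$, so $\lambda\ge2^n/(12n)$.

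Suppose now that the search stops with fewer than $\lambda^m$ expansions. By Theorem 3 and (3), there is a function $\varphi(b)$ with

$$0\le9n^2-2n+|w\cdot b|-\varphi(b)\le2^{-n}.\tag{4}$$

It is a sum of at most $2^k$ terms $\varphi_\alpha\circ\alpha$, with all variables other than the items of one copy held fixed. For a set $U$, arrange its values in a matrix $M_U$. Rows are indexed by the bits in $U$ and columns by the other bits.

**Every rich set gives high rank.** Let $t_1<\dots<t_L$ be the elements of $X_U\cap Y_U$. For each $i$, select a row whose partial sum is $t_i$ and a column whose partial sum is $-t_i$. By (4), the resulting submatrix has entries

$$M_{ij}=\text{const}+|t_i-t_j|-\varepsilon_{ij},\qquad 0\le\varepsilon_{ij}\le2^{-n}.$$

For $1<i,j<L$, form

$$\frac{M_{i+1,j}-M_{ij}}{t_{i+1}-t_i}-\frac{M_{ij}-M_{i-1,j}}{t_i-t_{i-1}}.$$

Without the errors, these numbers form twice the identity matrix. The denominators are positive integers, so the errors change each entry by at most $2^{1-n}$. As $L\le2^n$, the matrix is strictly diagonally dominant and hence invertible. It was obtained by taking linear combinations of rows, so

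$$\operatorname{rank}M_U\ge L-2\ge\frac{2^n}{12n}-2.\tag{5}$$

**Almost every set gives low rank.** Fix one abstraction and let $B=(1024k)^2$, so that $kB\le n$. In its tree, choose a lowest node with at least $B$ unassigned items of the copy below it. These items form a block of fewer than $2B$ items. Repeat until there are $k$ blocks, which is possible because $2kB\le2n$. The remaining items form one further block, associated with the root.

Prescribe values for the $k$ chosen nodes and for the root. Given the values prescribed below it, each of these nodes takes its own prescribed value under a condition on its own block alone. The assignments producing all the prescribed values thus form a product set over the blocks. Hence $\varphi_\alpha\circ\alpha$ is a linear combination of at most $2^{k(k+1)}$ indicators of such sets.

For a block $Z$, put $e_Z=\big||Z\cap U|-|Z|/2\big|$. The matrix of a product indicator is a tensor product of one matrix per block. Its rank is at most

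$$\prod_Z2^{\min(|Z\cap U|,\,|Z\setminus U|)}=2^{\,n-\sum_Ze_Z}.$$

Choose $U$ uniformly among all subsets. No value of $|Z\cap U|$ has probability above $|Z|^{-1/2}$. So each of the first $k$ blocks has $e_Z<8k$ with probability at most $16k/\sqrt B=1/64$, independently of the others. The probability that at least half of them do is at most $2^k64^{-k/2}=2^{-2k}$. Otherwise $\sum_Ze_Z\ge4k^2$.

By a union bound over the abstractions, with probability at least $1-2^{-k}$,

$$\operatorname{rank}M_U\le2^k\cdot2^{k(k+1)}\cdot2^{n-4k^2}\le2^{n-k^2}.\tag{6}$$

For large $n$ we have $2^{-k}<1/(12n(2n+1))$, so some rich set satisfies (6). We also have $2^{n-k^2}<2^n/(12n)-2$, which contradicts (5). □
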